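\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\uC}{\underline{C}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Optimal depth of Feynman--Kac schemes for long-horizon
consumption and investment with Inada utilities}
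\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal consumption and investment in incomplete It\^o markets
whose interest rate and risk premium are bounded by a fixed constant. We ask
how many nested conditional expectations (Feynman--Kac steps) are needed to
find a nearly optimal strategy, uniformly over these markets and over initial
endowments. For every utility function $U$ satisfying the Inada conditions and
every fixed small accuracy, we show that the minimal number, divided by
$\ln T$, tends to $1/\ln(1/\lambda(U))$ as the horizon $T$ grows. Here
$\lambda(U)\in[0,1]$ is an explicit index of the marginal utility. If
$\lambda(U)=1$, no finite number suffices for large $T$. The upper bound comes
from a new scheme, each step of which solves the problem of a logarithmic
investor. When the relative risk aversion lies between $1-\lambda$ and
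$1/(1-\lambda)$ with $\lambda<1$, the scheme contracts a relative entropy by
the factor $\lambda$. This holds for any horizon and dimension, and also for
unbounded coefficients under an integrability condition. If such a risk
aversion has a jump, we prove that no scheme converges super geometrically,
uniformly over the bounded markets and the endowments.
\end{abstract}

\section{Introduction}\label{sec:In}

Since the work of Merton \cite{Me}, the consumption-investment problem has been
studied along two lines. Convex duality gives the existence of an optimal
strategy for very general utility functions and incomplete markets (see
\cite{KS}, \cite{Mo}, \cite{CCFM}), but it does not construct this strategy.
Dynamic programming is constructive, but it is most effective for power
utilities in factor models, where the Hamilton--Jacobi--Bellman equation
becomes semilinear (see \cite{Za}, \cite{Ph}).

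For such a model Berdjane and Pergamenshchikov \cite{BP}, developing the method
of \cite{DK}, approximate the solution by iterating a Feynman--Kac mapping.
They bound the error by $\mathbf{B}^*\lambda^n$, minimize this bound over a
free parameter, and obtain a super geometric rate, which they call optimal.
Their constants grow rapidly with the horizon, and in their Remark~3.3 they
leave open whether such a bound holds for other utility functions. Among
related works, \cite{KSS} applies the fixed-point method to Epstein--Zin
preferences, and \cite{NZ} proves the convergence of a splitting scheme for
general utilities in a factor model. Policy iteration is studied in
\cite{KSiS}, \cite{PT} and, with applications to power utility, in \cite{HKJ},
\cite{FSW}. The exact speed of Picard iterations for backward equations is
examined in \cite{HKN}. Each of these papers analyses particular schemes.

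In this paper we look for the best rate over \emph{all} schemes, for a given
utility function. A scheme may perform any measurable operations on paths and
may compute countably many conditional expectations in parallel. We count only
the depth to which these expectations are nested. This is a version of the rank
of Hoover and Keisler \cite{HK}; for optimal stopping, approximations of small
depth were found in \cite{CG}. Let $N_U(T,\varepsilon)$ be the least depth
which guarantees a loss of at most the fraction $\varepsilon$ of the endowment,
for all endowments and all It\^o markets on $[0,T]$ with a given bound on the
interest rate and the risk premium. Our main result, Theorem~\ref{Th.3}, states
that for every Inada utility and every $0<\varepsilon\le1/3$
$$
\lim_{T\to\infty}\frac{N_U(T,\varepsilon)}{\ln T}=\frac{1}{\ln(1/\lambda(U))}\,.
$$
The index $\lambda(U)$ is defined in \eqref{index}. For $U(c)=c^\gamma$ it
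equals $\gamma$. Informally, the logarithmic error is of order $T$ at the
start, and the best scheme multiplies it by $\lambda(U)$ at each step.

For the upper bound we introduce a scheme which contracts a relative entropy.
If the relative risk aversion is bounded and bounded away from zero, this gives
a geometric error bound whose ratio depends only on these bounds. No Markov
property, smoothness or special correlation structure is used. Thus the
geometric bound of \cite{BP} has a counterpart for all such utilities. The
super geometric bound has none in general: it fails, uniformly over our class
of markets, as soon as the risk aversion has a jump.

The scheme uses several known ideas. Its linear step is the solution of the
logarithmic problem with random weights (see \cite{GK}, \cite{Ka}), and the
entropy identity behind it contains the inequality of Barron and Cover
\cite{BC}. Its nonlinear step is an analogue, in logarithmic coordinates, of
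the relaxed Douglas--Rachford step (see \cite{LM}). For power utilities it
resembles Arimoto's algorithm \cite{Ar} and the proportional response dynamics
of Fisher markets, whose linear convergence is proved in \cite{CCT}.

The paper has the following plan. Section~\ref{sec:Mm} describes the market and
the class of schemes. Section~\ref{sec:Mr} contains the main results, and
Section~\ref{sec:Sv} applies them to stochastic volatility models. The
iteration mapping is studied in Section~\ref{sec:L} and the optimality
conditions in Section~\ref{sec:Vt}. Section~\ref{sec:Pr} proves the main
results. The Appendix contains an auxiliary lemma and the markets used for the
lower bounds.

\section{Market model}\label{sec:Mm}

Let $W$ and $V$ be independent standard Brownian motions of arbitrary finite
dimensions, let $(\cF_t)_{0\le t\le T}$ be their augmented filtration, and put
$\E_t=\E(\cdot|\cF_t)$. The stocks are driven by $W$ and have an invertible
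volatility matrix, which we absorb in the portfolio as in \cite{BP}. The market
is then given by the interest rate $r$ and the risk premium $\theta$. These are
progressively measurable processes with
$\int_0^T(|r_t|+|\theta_t|^2)\dd t<\infty$ a.s.

A strategy is a progressively measurable pair $(\pi,c)$ with $c>0$ and
$\int_0^T(|\pi_t|^2+c_t)\dd t<\infty$ a.s. Its wealth satisfies
\begin{equation}\label{wealth}
\dd X_t=X_t(r_t+\pi_t'\theta_t-c_t)\dd t+X_t\pi_t'\dd W_t\,,\qquad X_0=x>0\,.
\end{equation}
Its \emph{plan} is the process $C$ with $C_t=c_tX_t$ for $t<T$ and $C_T=X_T$.
Let $\kappa$ be the Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and
write $\av{\xi}=\E\int\xi_t\,\kappa(\dd t)$. The problem is to find
$$
J^*(x)=\sup_C J(C)\,,\qquad
J(C)=\av{U(C)}=\E\Big(\int_0^TU(c_tX_t)\dd t+U(X_T)\Big)\,.
$$
We call a plan \emph{$\varepsilon$-optimal} if $J(C)\ge J^*((1-\varepsilon)x)$.

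A \emph{deflator} is a positive It\^o process of the form
$$
\dd Z_t=Z_t(-r_t\dd t-\theta_t'\dd W_t+\nu_t'\dd V_t)\,,
$$
with any initial value. Plans form a convex set and deflators a convex cone.
The process $ZX+\int_0^\cdot ZC\,\dd t$ is a positive local martingale. Hence,
for every stopping time $\tau\le T$,
\begin{equation}\label{budget}
\E_\tau\int_{[\tau,T]}ZC\,\dd\kappa\le Z_\tau X_\tau\,,
\quad\mbox{and in particular}\quad \av{ZC}\le\m(Z):=xZ|_{t=0}\,.
\end{equation}
Put $\wt U(z)=\sup_c(U(c)-cz)$ and $\wt J(Z)=\av{\wt U(Z)}+\m(Z)$. Then
$J(C)\le J^*(x)\le\wt J(Z)$, so the duality gap
$$
\Delta(C,Z)=\wt J(Z)-J(C)
$$
bounds both the loss of the plan and the error in the value.

\subsection{Conditions}

\noindent$\A_1)$ {\sl The function $U$ is increasing, strictly concave and
continuously differentiable on $(0,\infty)$, with $U'(0+)=\infty$ and
$U'(\infty)=0$.}

\smallskip
\noindent We call such functions Inada utilities and put $I=(U')^{-1}$.

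\medskip
\noindent$\A_2)$ {\sl There are a plan $C$ and a deflator $Z$ such that
$\av{|U(sC)|+|\wt U(sZ)|}<\infty$ for all $s>0$.}

\smallskip
\noindent By \eqref{budget}, $U(C)^+$ and $\wt U(Z)^-$ are then integrable for
all plans and deflators. The last condition has a parameter $0<\lambda\le1$.

\medskip
\noindent$\A_3(\lambda))$ {\sl For all $u\ne v$,}
$$
1-\lambda\le\frac{\ln U'(u)-\ln U'(v)}{\ln v-\ln u}\le\frac1{1-\lambda}\,.
$$
For smooth $U$ this bounds the relative risk aversion $-cU''(c)/U'(c)$. For
$\lambda=1$ it is no restriction.

\subsection{Feynman--Kac schemes}

\begin{definition}\label{De.1}
Put $\Xi_0=(W,\int_0^\cdot r\,\dd t,\int_0^\cdot\theta\,\dd t)$. A \emph{scheme
of depth $n$} is a rule of the following kind. At step $j=1,\dots,n$, using
only the law of the vector of paths $(\Xi_0,\dots,\Xi_{j-1})$, it selects
countably many integrable Borel functions $\psi$ of this vector. It receives
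the collection $\Xi_j$ of the continuous martingales $(\E_t\psi)_{t\le T}$. At
the end, using only the law of $(\Xi_0,\dots,\Xi_n)$, it selects a Borel
function of $(t,\Xi_0,\dots,\Xi_n)$ as its output.
\end{definition}

Covariations and stochastic integrals of known processes are limits in
probability of Borel functions of their paths, so they cost no steps. A linear
backward equation with known coefficients costs one step. For example, the
$n$th strategy of \cite{BP} has depth $n$.

Fix $K>0$. Let $\cM(T)$ be the class of markets on $[0,T]$ which satisfy
$\A_2)$ and
$$
|r_t|+|\theta_t|^2\le K\,.
$$
We denote by $N_U(T,\varepsilon)$ the least $n$ such that, for every $x>0$, some
scheme of depth $n$ outputs an $\varepsilon$-optimal plan in every market of
$\cM(T)$. If there is no such $n$, then $N_U(T,\varepsilon)=\infty$.

\section{Main results}\label{sec:Mr}

A \emph{weight} is a positive progressively measurable process $q$ with
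$\av q<\infty$. Given a weight, we compute one conditional expectation,
\begin{equation}\label{Lq}
L_t=\E_t\int_{[t,T]}q\,\dd\kappa\,,\qquad
\dd L_t=-q_t\dd t+L_t(\xi_t'\dd W_t+\nu_t'\dd V_t)\,,
\end{equation}
and we define a strategy by
\begin{equation}\label{strategy}
\pi=\theta+\xi\,,\qquad c=q/L\,.
\end{equation}
Let $C$ be its plan and put $Z=q/C$. By Proposition~\ref{Pr.1}, $Z$ is a
deflator. We call $q=CZ$ the \emph{factorization} of $q$. Now, for each
$(t,\omega)$, we solve a monotone scalar equation and set
\begin{equation}\label{map}
\cL q=s^{2-\lambda}\,q\,,\quad\mbox{where $s>0$ solves}\quad U'(sC)=sZ\,.
\end{equation}
Our scheme is $q_{n+1}=\cL q_n$. We write $q_n=C_nZ_n$ for the factorizations
and $(\pi_n,c_n)$ for the strategies, omitting the time variable.

By Theorem~\ref{Th.V}, under $\A_1)$ and $\A_2)$ there is an optimal plan
$C^*$. We put
$$
Z^*=U'(C^*)\,,\qquad q^*=C^*Z^*\,,\qquad m^*=\av{q^*}=x\,(J^*)'(x)\,,
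$$
and denote by $L^*,\pi^*,c^*$ the processes \eqref{Lq}--\eqref{strategy} for
$q^*$. The distance to the optimum is measured by the relative entropy
$$
D(q)=\av{q^*f(\ln(q/q^*))}\,,\qquad f(a)=e^a-1-a\,.
$$

\begin{theorem}\label{Th.1}
Assume $\A_1)$, $\A_2)$ and $\A_3(\lambda))$, and let $q_0$ be a weight with
$D(q_0)<\infty$. Then for all $n\ge0$
$$
\E\int_0^TL^*\Big(\frac12|\pi_n-\pi^*|^2+c^*f\big(\ln(c_n/c^*)\big)\Big)\dd t
\le D(q_n)\le\lambda^nD(q_0)\,.
$$
Moreover, $C_n\to C^*$ and $Z_n\to Z^*$ almost everywhere for
$\Pb\otimes\kappa$, even if $\lambda=1$.
\end{theorem}

To bound the duality gap we specify $q_0$ and average the iterates. Put
$$
G(c,z)=\wt U(z)-U(c)+2cz\ge cz
$$
and
\begin{equation}\label{Gamma}
\Gamma(C,Z)=\av{G(C,Z)}+\m(Z)=\Delta(C,Z)+2\av{CZ}\,.
\end{equation}
Take a plan $\uC$, a deflator $\uZ$ and a number $\Lambda\ge1$ such that
\begin{equation}\label{start}
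\Gamma(\uC,\uZ)\le e^\Lambda m^*\,.
\end{equation}
This is always possible under $\A_2)$. We start from
$q_0=e^{-\Lambda}G(\uC,\uZ)$, $\wh C_{-1}=\uC$, $\wh Z_{-1}=e^{-\Lambda}\uZ$,
and define the plans and deflators
\begin{equation}\label{averages}
\wh C_n=\frac\lambda2\wh C_{n-1}+\Big(1-\frac\lambda2\Big)C_n\,,\qquad
\wh Z_n=\frac\lambda2\wh Z_{n-1}+\Big(1-\frac\lambda2\Big)Z_n\,.
\end{equation}

\begin{theorem}\label{Th.2}
Assume $\A_1)$, $\A_2)$, $\A_3(\lambda))$ with $\lambda<1$, and \eqref{start}.
There is a constant $k$, depending only on $\lambda$, such that
$D(q_0)\le k\Lambda m^*$ and, for all $n\ge0$,
$$
\ln\Big(1+\frac{\Delta(\wh C_n,\wh Z_n)}{m^*}\Big)\le k\Lambda\lambda^n\,.
$$
\end{theorem}

The market enters this bound only through $\Lambda$, which is of the order of
the logarithm of the initial relative gap.

\begin{corollary}\label{Co.1}
Assume $\A_1)$ and $\A_3(\lambda))$ with $\lambda<1$. For $T\ge1$ and
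$0<\varepsilon<1$,
$$
N_U(T,\varepsilon)\le\frac{\ln(T/\varepsilon)}{\ln(1/\lambda)}+k\,,
$$
where $k$ depends only on $\lambda$ and $K$.
\end{corollary}

We now drop all conditions on the risk aversion. For a decreasing homeomorphism
$\Phi$ of $(0,\infty)$ put
\begin{equation}\label{omega}
\omega_\Phi(h)=\inf_{x>0}\ln\frac{\Phi(x)}{\Phi(e^hx)}\,,\qquad
\iota(\Phi)=\lim_{h\to\infty}\frac{\omega_\Phi(h)}h=\sup_{h>0}\frac{\omega_\Phi(h)}h\,.
\end{equation}
The limit exists and equals the supremum because $\omega_\Phi$ is nonnegative
and superadditive. It is an index of Matuszewska type (see \cite{BGT}). We set
\begin{equation}\label{index}
\lambda(U)=1-\min\{\iota(U'),\iota(I)\}\,.
\end{equation}
As $U'$ and $I$ are inverse to each other, their indices cannot both exceed
one. So $0\le\lambda(U)\le1$.

\begin{theorem}\label{Th.3}
Let $U$ satisfy $\A_1)$ and let $0<\varepsilon\le1/3$. If $\lambda(U)<1$, then
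$$
\lim_{T\to\infty}\frac{N_U(T,\varepsilon)}{\ln T}=\frac1{\ln(1/\lambda(U))}\,,
$$
the right side being zero for $\lambda(U)=0$. If $\lambda(U)=1$, then
$N_U(T,\varepsilon)=\infty$ for all sufficiently large $T$.
\end{theorem}

\begin{remark}
If the relative risk aversion has positive finite limits $R_0$ and $R_\infty$
at zero and at infinity, then
$$
\lambda(U)=1-\min\{R_0,\,R_\infty,\,1/R_0,\,1/R_\infty\}\,,
$$
whatever its behaviour in between. For a finite sum of powers $c^{\gamma_i}$
with $0<\gamma_i<1$ we get $\lambda(U)=\max_i\gamma_i$, which is the asymptotic
elasticity of \cite{KS}.
\end{remark}

The last theorem shows that the order $\ln(1/\varepsilon)$ in
Corollary~\ref{Co.1} cannot be improved in general.

\begin{theorem}\label{Th.4}
Assume $\A_1)$ and $\A_3(\lambda))$ with $\lambda<1$. Suppose that at some
point the two one-sided derivatives of $U'$ exist and differ. Then for every
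$T\ge1$
$$
\liminf_{\varepsilon\to0}\frac{N_U(T,\varepsilon)}{\ln(1/\varepsilon)}>0\,.
$$
\end{theorem}

An example is $U'(c)=\max(c^{-2},c^{-1/2})$. All these results are proved in
Section~\ref{sec:Pr}.

\begin{remark}
The lower bounds concern the worst case over $\cM(T)$ and over the endowment.
Their proofs use markets with one stock, $\theta=0$, fast-moving information
and, in some cases, a negative interest rate. They do not apply to a single
smooth factor model. In the model of \cite{BP} with fixed $T$, the bound of
that paper decreases faster in $n$ than ours. We do not determine the exact
dependence of $N_U$ on $\varepsilon$ for smooth $U$, and we do not count the
cost of evaluating a conditional expectation.
\end{remark}

\section{Stochastic volatility models}\label{sec:Sv}

Let $r$ and $\theta$ be functions of $(t,Y_t)$, where
$$
\dd Y_t=\mu(t,Y_t)\dd t+\Sigma(t,Y_t)\dd W_t+\Sigma_1(t,Y_t)\dd V_t
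$$
has a unique strong solution. We impose no relation between $\Sigma$ and
$\Sigma_1$. For $U(c)=c^\gamma/\gamma$ with $0<\gamma<1$ we take
$\lambda=\gamma$, and \eqref{map} becomes $q_{n+1}=C_n^\gamma$. If $\pi_n$ and
$c_n$ are functions of $(t,Y_t)$ and $X_n$ is their wealth, the process
\eqref{Lq} for $q_{n+1}$ equals $X_n^\gamma h(t,Y_t)$. Here $h$ is the
Feynman--Kac solution of the linear equation
\begin{align*}
h_t&+(\mu+\gamma\Sigma\pi_n)'\mathbf{D}_yh
+\tfrac12\mathrm{tr}\big((\Sigma\Sigma'+\Sigma_1\Sigma_1')\mathbf{D}_{yy}h\big)\\
&+\gamma\big(r+\pi_n'\theta-c_n-\tfrac{1-\gamma}2|\pi_n|^2\big)h+c_n^\gamma=0\,,
\qquad h(T,\cdot)=1\,.
\end{align*}
When $h$ is smooth, the next strategy is
$$
\pi_{n+1}=\theta+\gamma\pi_n+\Sigma'\mathbf{D}_yh/h\,,\qquad c_{n+1}=c_n^\gamma/h\,.
$$
For other utilities the step remains linear, but its state may also include the
deflators computed earlier.

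Theorems~\ref{Th.1} and \ref{Th.2} also cover unbounded risk premia. Suppose
that the relative risk aversion lies in $[1,R]$ with $R>1$, that $r$ is bounded,
and that $\E\int_0^T|\theta_t|^2\dd t<\infty$. Then
$U(c)\le U(1)+U'(1)\ln c$, and so
$$
U(1)-z\le\wt U(z)\le U(1)+U'(1)\ln(U'(1)/z)\,.
$$
Hence $\A_2)$ holds with $\pi=0$, $c=1$, $\nu=0$, and the rate is
$\lambda=1-1/R$. This includes the Heston model with $\theta$ proportional to
the volatility, and Ornstein--Uhlenbeck risk premia in any dimension.

\section{Properties of the mapping $\cL$}\label{sec:L}

\begin{proposition}\label{Pr.1}
In the factorization $q=CZ$ of a weight, $Z$ is a deflator and $\m(Z)=\av q$.
\end{proposition}
\begin{proof}
The process $L$ is continuous, $L_T=q_T$ and $L_t\ge\E_tq_T>0$. So the
martingale representation theorem gives \eqref{Lq}, and \eqref{strategy} is a
strategy. We have $Z=q/C=L/X$ on $[0,T]$. By It\^o's formula,
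$$
\dd Z/Z=\big(-r+\pi'(\pi-\theta-\xi)\big)\dd t+(\xi-\pi)'\dd W+\nu'\dd V
=-r\,\dd t-\theta'\dd W+\nu'\dd V\,.
$$
Finally, $\m(Z)=L_0=\av q$.
\end{proof}

In the rest of this section we assume $\A_1)$, $\A_2)$ and $\A_3(\lambda))$.
The next identity holds pointwise, for an arbitrary reference level $u$.

\begin{proposition}\label{Pr.2}
For $u>0$ put $a=\ln(C/u)$ and $b=\ln(Z/U'(u))$. There are $\alpha,\beta\ge0$
with $\alpha+\beta=\lambda$ such that
$$
\ln\frac{\cL q}{uU'(u)}=\alpha a+\beta b\,.
$$
\end{proposition}
\begin{proof}
The equation $U'(sC)=sZ$ gives $b+\ln s=-R(a+\ln s)$. Here $R>0$ is the
quotient in $\A_3(\lambda))$ for the points $u$ and $sC$, and $R=1$ if they
coincide. Thus $\ln s=-(Ra+b)/(1+R)$. The left side of the identity is
$a+b+(2-\lambda)\ln s$, so it has the stated form with
$$
\alpha=\frac{1-(1-\lambda)R}{1+R}\,,\qquad
\beta=\frac{R-(1-\lambda)}{1+R}\,.\qedhere
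$$
\end{proof}

For any plan $C$ and deflator $Z$, take $u=C^*$ in the definition of $a$ and
$b$, and set
\begin{equation}\label{EE}
\begin{aligned}
\cE(C)&=-\av{q^*a}&&=\av{q^*f(a)}+\big(m^*-\av{Z^*C}\big)\,,\\
\wt\cE(Z)&=\m(Z)-m^*-\av{q^*b}&&=\av{q^*f(b)}+\big(\m(Z)-\av{ZC^*}\big)\,.
\end{aligned}
\end{equation}
These are convex functionals of $C$ and $Z$. The two brackets on the right are
nonnegative by \eqref{budget} and Theorem~\ref{Th.V}, whose proof uses only
Proposition~\ref{Pr.1} from this section.

\begin{proposition}\label{Pr.3}
For every weight $q$, with factorization $q=CZ$, the process $\cL q$ is a
weight and
$$
D(q)=\cE(C)+\wt\cE(Z)\,,\qquad D(\cL q)\le\lambda D(q)\,.
$$
\end{proposition}
\begin{proof}
By Proposition~\ref{Pr.2},
$\cL q=q^*e^{\alpha a+\beta b}\le q^*+Z^*C+ZC^*$, which is integrable. Next,
$D(q)=\av q-m^*-\av{q^*(a+b)}$ and $\av q=\m(Z)$. This gives the identity.
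Since $f$ is convex and $f(0)=0$,
\begin{equation}\label{convex}
D(\cL q)\le\av{q^*(\alpha f(a)+\beta f(b))}\,,\qquad
\av{q^*(f(a)+f(b))}\le D(q)\,.
\end{equation}
It remains to use $\alpha,\beta\le\lambda$.
\end{proof}

Entropy does not control the utility of very small consumption. The averaging
\eqref{averages} supplies the missing pointwise bound.

\begin{proposition}\label{Pr.4}
Under the conditions of Theorem~\ref{Th.2}, $D(q_0)\le k\Lambda m^*$ and
$$
U'(\wh C_n)\le M_n\wh Z_n\,,\qquad I(\wh Z_n)\le M_n\wh C_n\,,\qquad
M_n=e^{k(1+\Lambda\lambda^n)}\,,
$$
where $k$ depends only on $\lambda$.
\end{proposition}
\begin{proof}
Here and below $k$ may change from line to line. Put $p=1/(1-\lambda)$.
Lemma~\ref{Le.G} applies with $H=2^p$. For $u<c$ we have
$uU'(u)\le cU'(c)(c/u)^p$, and for $U'(u)<z$ we have
$uU'(u)\le zI(z)(z/U'(u))^p$. Together with Lemma~\ref{Le.G}(i), this gives,
for every $u>0$,
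\begin{equation}\label{initial}
\ln^+\frac{uU'(u)}{q_0}\le
k\Big(\Lambda+\ln^+\frac{\wh C_{-1}}u+\ln^+\frac{\wh Z_{-1}}{U'(u)}\Big)\,.
\end{equation}
Take $u=C^*$, and use $\ln^+y\le y$ and $f(a)\le e^a+a^-$. By \eqref{budget}
and \eqref{start},
$$
D(q_0)\le\av{q_0}+k\big(\Lambda m^*+\av{Z^*\wh C_{-1}}+\av{\wh Z_{-1}C^*}\big)
\le k\Lambda m^*\,.
$$

Now fix $n$ and $(t,\omega)$. Define $u$ and $\mu$ by
$u/\wh C_n=U'(u)/\wh Z_n=e^\mu$. If $\mu\le0$, then $U'(\wh C_n)\le\wh Z_n$ and
$I(\wh Z_n)\le\wh C_n$. Let $\mu>0$, and put $a_j=\ln(C_j/u)$,
$b_j=\ln(Z_j/U'(u))$ and $l_i=(i+1)\ln(2/\lambda)$. By \eqref{averages},
$$
\max(a_j,b_j)\le l_{n-j}-\mu\qquad(0\le j\le n)\,,
$$
and both logarithms on the right of \eqref{initial} are at most $l_n$. Put
$y_j=(a_j+b_j)^-$, so that $y_0\le k(\Lambda+l_n)$. Proposition~\ref{Pr.2},
with this $u$, gives
$$
y_{j+1}\le\lambda(a_j^-+b_j^-)\le\lambda(y_j+a_j^++b_j^+)\le\lambda(y_j+2l_{n-j})\,.
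$$
Therefore $y_n\le\lambda^ny_0+2\sum_{i\ge1}\lambda^il_i\le k(1+\Lambda\lambda^n)$.
On the other hand $y_n\ge2\mu-2l_0$, whence $\mu\le k(1+\Lambda\lambda^n)$.
Finally, $\A_3(\lambda))$ gives
$U'(\wh C_n)\le e^{p\mu}U'(u)=e^{(p+1)\mu}\wh Z_n$ and
$I(\wh Z_n)\le e^{p\mu}u=e^{(p+1)\mu}\wh C_n$.
\end{proof}

\section{Verification theorem}\label{sec:Vt}

We use Theorem~2.4 and Lemmas~3.1, 3.2 of \cite{CCFM}. They concern a
semimartingale market which has a local martingale deflator, a bounded clock
$\kappa$, and an Inada utility field. Suppose that the primal value exceeds
$-\infty$ and the dual value is less than $+\infty$ at all positive arguments.
Then the primal value function is finite, increasing, strictly concave and
differentiable, and an optimal consumption process $\hat c$ exists. Moreover,
if $y$ is the derivative of the value at $x$ and $\hat Y$ is the marginal
utility of $\hat c$, then $\av{c\hat Y}\le\av{\hat c\hat Y}=xy$ for every
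consumption process $c$ admissible for $x$. Every such $c$ satisfies the budget
inequality for every deflator.

\begin{theorem}\label{Th.V}
Under $\A_1)$ and $\A_2)$ there is an optimal plan $C^*$. The function $J^*$ is
concave and differentiable, $\av{q^*}=x(J^*)'(x)$, and $q^*=C^*Z^*$ is the
factorization of $q^*$. In particular, $Z^*$ is a deflator and $\m(Z^*)=m^*$.
\end{theorem}
\begin{proof}
Apply the quoted result to the price process $W+\int\theta\,\dd t$ and the
field $U(ce^{\int_0^tr\,\dd s})$. Its finiteness conditions follow from
$\A_2)$. We obtain a process $C^*>0$, optimal in a class which contains all
plans, with $\av{q^*C/C^*}\le m^*$ for every plan $C$. Let $q^*=CZ$ be the
factorization. By Proposition~\ref{Pr.1}, $\av{q^*C^*/C}=\av{ZC^*}\le m^*$.
Adding the two inequalities gives $\av{q^*(C/C^*+C^*/C-2)}\le0$. Hence $C^*=C$.
\end{proof}

By concavity $J^*((1-\varepsilon)x)\le J^*(x)-\varepsilon m^*$. Thus a plan $C$
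is $\varepsilon$-optimal whenever $\Delta(C,Z)\le\varepsilon m^*$ for some
deflator $Z$. We shall also use the doubling condition
\begin{equation}\label{doubling}
U'(c)\le HU'(2c)\,,\qquad I(z)\le HI(2z)\qquad(c,z>0)\,.
\end{equation}

\begin{lemma}\label{Le.m}
Assume $\A_1)$, $\A_2)$ and \eqref{doubling}. Then $\Gamma(C^*,Z^*)=2m^*$, and
for all plans and deflators
$$
m^*/(2H)\le\Gamma(C,Z)\le5\Delta(C,Z)+2Hm^*\,.
$$
\end{lemma}
\begin{proof}
The equality follows from $G(C^*,Z^*)=q^*$. By concavity and \eqref{budget},
\begin{align*}
J^*+m^*/H&\le\av{U(2C^*)}\le\wt J(Z)+\m(Z)\,,\\
J^*-Hm^*/2&\le\av{U(C^*/2)}\le\wt J(Z)-\m(Z)/2\,.
\end{align*}
The first line gives $m^*/H\le\Delta+\m(Z)\le2\Gamma$. The second gives
$\m(Z)\le2\Delta+Hm^*$, and $\Gamma\le\Delta+2\m(Z)$ by \eqref{Gamma}.
\end{proof}

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th.1}}

Proposition~\ref{Pr.3} gives $\cE(C_n)\le D(q_n)\le\lambda^nD(q_0)$. Let $C$ be
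a plan with $\cE(C)<\infty$. Put $a=\ln(C/C^*)$, $\ell=\ln(X/X^*)$ and
$$
S_t=-L_t^*\ell_t-\int_0^tq^*a\,\dd s\,.
$$
Since $\pi^*=\theta+\xi^*$ and $q^*=c^*L^*$, It\^o's formula shows that the
drift of $S$ is
$$
L^*\big(|\pi-\pi^*|^2/2+c^*f(\ln(c/c^*))\big)\,.
$$
For a stopping time $\tau$, the inequality \eqref{budget} for $Z^*$ yields
$$
\E_\tau\int_{[\tau,T]}q^*(a-\ell_\tau)\dd\kappa\le
\E_\tau\int_{[\tau,T]}q^*(e^{a-\ell_\tau}-1)\dd\kappa\le0\,.
$$
Hence $\E S_\tau\le\cE(C)$ along a localizing sequence. Monotone convergence
gives the first inequality of the theorem.

If $\lambda<1$, the series $\sum_n\av{q^*(f(a_n)+f(b_n))}$ converges, so
$a_n,b_n\to0$ a.e. Let $\lambda=1$. Then \eqref{convex} gives
$$
\sum_n\av{q^*(\beta_nf(a_n)+\alpha_nf(b_n))}\le D(q_0)\,,
$$
and by convexity $\beta_na_n\to0$ and $\alpha_nb_n\to0$ a.e. The proof of
Proposition~\ref{Pr.2} shows that
$$
\ln(s_nC_n/C^*)=\alpha_n(a_n-b_n)\,,\qquad\ln(s_nZ_n/Z^*)=\beta_n(b_n-a_n)\,.
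$$
Along the indices with $\beta_n\ge1/2$ we get $C_n\to C^*$ and $s_n\to1$, and
so $Z_n=U'(s_nC_n)/s_n\to Z^*$. Along the other indices we get $Z_n\to Z^*$ and
$s_n\to1$, and so $C_n=I(s_nZ_n)/s_n\to C^*$. \qed

\subsection{Proof of Theorem~\ref{Th.2}}

In $(\wh C_n,\wh Z_n)$ the initial pair has the coefficient
$w=(\lambda/2)^{n+1}\le1/2$, and $(C_j,Z_j)$ has a coefficient
$w_j\le(\lambda/2)^{n-j}$. Drop the initial pair inside the logarithms in the
first expressions of \eqref{EE}, and use convexity. Since
$\m(\wh Z_{-1})\le m^*$, Propositions~\ref{Pr.3} and \ref{Pr.4} give
\begin{equation}\label{avE}
\cE(\wh C_n)+\wt\cE(\wh Z_n)\le wm^*-2m^*\ln(1-w)+\sum_{j=0}^n\frac{w_jD(q_j)}{1-w}
\le k\Lambda\lambda^nm^*\,.
\end{equation}
Put $F(c,z)=\wt U(z)-U(c)+cz$. As $\wt U(Z^*)=U(C^*)-q^*$, we have
\begin{align*}
\Delta(\wh C_n,\wh Z_n)={}&\av{F(\wh C_n,Z^*)}+\av{F(C^*,\wh Z_n)}\\
&+\big(m^*-\av{Z^*\wh C_n}\big)+\big(\m(\wh Z_n)-\av{\wh Z_nC^*}\big)\,.
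\end{align*}
Note also that
\begin{equation}\label{rectangle}
F(c,z)=\int_c^{I(z)}(U'(v)-z)\dd v\le(I(z)-c)(U'(c)-z)\,.
\end{equation}
Let $a=\ln(\wh C_n/C^*)$, $b=\ln(\wh Z_n/Z^*)$ and $p=1/(1-\lambda)$. If
$a\ge-1$, then
$$
F(\wh C_n,Z^*)\le q^*(e^a-1)(1-e^{-pa})\le kq^*f(a)\,.
$$
If $a<-1$, then $f(a)\ge1/e$. Proposition~\ref{Pr.4} and the inequality
$e^b\le2f(b)+2$ give
$$
F(\wh C_n,Z^*)\le C^*U'(\wh C_n)\le M_nq^*e^b\le kM_nq^*(f(a)+f(b))\,.
$$
The same argument, with $a,U'$ exchanged for $b,I$, bounds $F(C^*,\wh Z_n)$. By
\eqref{EE} and \eqref{avE},
$$
\Delta(\wh C_n,\wh Z_n)\le kM_n\big(\cE(\wh C_n)+\wt\cE(\wh Z_n)\big)
\le k\Lambda\lambda^ne^{k\Lambda\lambda^n}m^*\,.
$$
It remains to use $1+te^t\le e^{2t}$. \qed

\subsection{Proof of Corollary~\ref{Co.1}}

Let $\uC$ be the plan with $\pi=0$, $c=1$. Let $Z^\circ$ be the deflator with
$\nu=0$ and initial value one, and put $\uZ=U'(x)Z^\circ$. In a market of
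$\cM(T)$ we have $|\ln(\uC/x)|\le kT$, and the expectation of any fixed power of
$Z_t^\circ$ is at most $e^{kT}$. By \eqref{rectangle},
$G(c,z)\le2cz+I(z)U'(c)$. Thus $\A_3(\lambda))$ gives
$\Gamma(\uC,\uZ)\le e^{kT}xU'(x)$.

By \eqref{budget} and the Cauchy--Schwarz inequality,
$\E\sqrt{C_T^*}\le(x\E(Z_T^\circ)^{-1})^{1/2}$. So $C_T^*\le e^{kT}x$ with
probability at least $1/2$, and
$$
m^*\ge\E\,\uC_TU'(C_T^*)\ge e^{-kT}xU'(x)\,.
$$
Hence \eqref{start} holds with $\Lambda=kT$, where $k$ depends only on $\lambda$
and $K$. The pair $(\wh C_n,\wh Z_n)$ has depth $n+1$, and Theorem~\ref{Th.2}
gives the result. \qed

\subsection{Proof of Theorem~\ref{Th.3}}

\noindent\emph{Upper bound.} We first run the scheme for a smoothed utility,
which has nearly the same index as $U$. We then run it for a bounded number of
steps for a utility close to $U$.

Fix $\lambda\in(\lambda(U),1)$, and put $p=1/(1-\lambda)$ and
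$g(t)=-\ln U'(e^t)$. Choose $h$ so large that $\omega_{U'}(h)\ge h/p$ and
$\omega_I(ph)\ge h$. Then $h/p\le g(t+h)-g(t)\le ph$ for all $t$. Define $U_1$
by
$$
-\ln U_1'(e^t)=\frac1h\int_t^{t+h}g(v)\dd v\,.
$$
This utility satisfies $\A_3(\lambda))$, and $U_1'(c)\le U'(c)\le U_1'(e^{-h}c)$.

Each ray from the origin meets the graph of $U'$ once. So the region
$\cS=\{(c,z):0<z<U'(c)\}$ can be written as $\{\ln(cz)<\phi(\ln(c/z))\}$, with a
function $\phi$ on $\mathbb R$. A quotient $R$ in $\A_3$ corresponds to the
difference quotient $(1-R)/(1+R)$ of $\phi$. Thus $\phi$ is $1$-Lipschitz, and
the functions with a Lipschitz constant less than one correspond exactly to the
utilities which satisfy $\A_3$ with a parameter less than one. Let $\phi_1$
correspond to $U_1$, so that $0\le\phi-\phi_1\le2h$. For $0\le\eta\le1$ let
$U_\eta$ correspond to
$$
\phi_\eta=(1-\eta)\phi+\eta\phi_1\,,\qquad U_0=U\,.
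$$
For $\eta>0$ this utility satisfies $\A_3(\lambda_\eta))$ with some
$\lambda_\eta<1$.

Since $U_1'(c)\le U_\eta'(c)\le U_1'(e^{-h}c)$, all the $U_\eta$ satisfy
\eqref{doubling} with $H=2^pe^{ph}$. They and their conjugates grow at most like
powers at zero and at infinity, so $\A_2)$ holds in every market with bounded
coefficients. We mark by the index $\eta$ the quantities related to $U_\eta$.
Below, $k$ does not depend on $T$, $x$, $\eta$ or the market. Dilating a region
by $e^\mu$ adds $2\mu$ to its function $\phi$. Hence Lemma~\ref{Le.G}(ii), and
then Lemma~\ref{Le.m} applied to the optimal pair for $U_{\eta'}$, give
\begin{equation}\label{compare}
\Gamma_\eta\le e^{k|\eta-\eta'|}\,\Gamma_{\eta'}\,,\qquad m_\eta^*\le km_{\eta'}^*\,.
\end{equation}

By the proof of Corollary~\ref{Co.1} for $U_1$, a depth of at most
$\ln T/\ln(1/\lambda)+k$ gives a pair with $\Delta_1\le m_1^*$. By
Lemma~\ref{Le.m} and \eqref{compare}, this pair has $\Gamma_\eta\le km_\eta^*$.
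Start the scheme for $U_\eta$ from it, with a constant $\Lambda$. By
Theorem~\ref{Th.2}, after $n(\eta)$ further steps we have a pair with
$\Delta_\eta\le\eta m_\eta^*$, where $n(\eta)$ does not depend on $T$, $x$ or
the market. Again $\Gamma_\eta\le km_\eta^*$, and by \eqref{Gamma}
$$
\Delta_0=\Delta_\eta+\Gamma_0-\Gamma_\eta
\le\eta m_\eta^*+(e^{k\eta}-1)\Gamma_\eta\le k\eta\,m_0^*\,.
$$
For $\eta=\varepsilon/k$ the plan is $\varepsilon$-optimal for $U$. Thus
$\limsup N_U(T,\varepsilon)/\ln T\le1/\ln(1/\lambda)$, and we let $\lambda$
decrease to $\lambda(U)$.

\medskip
\noindent\emph{Lower bound.} Put $\iota=1-\lambda(U)$. We may assume that
$\iota<1$. We use the markets of Section~\ref{sec:Hard} with $\tau=1$ and
$|\bar r|=2\rho/T$, where $0<\rho\le KT/2$ is chosen below.
\begin{itemize}
\item If $\iota=\iota(U')$, take $\bar r>0$ and $\chi(z)=z$. Let $\Phi_j$ and
$\Psi_j$ be the derivatives of $v_j^0$ and $v_j^1$.
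\item Otherwise $\iota=\iota(I)$. Take $\bar r<0$ and $\chi(z)=1-z$. Let
$\Phi_j$ and $\Psi_j$ be the inverses of these derivatives.
\end{itemize}
In both cases
\begin{equation}\label{recursion}
\Phi_j=(1-p_j)\Phi_{j-1}+p_j\Psi_{j-1}\,,\qquad
\Psi_j^{-1}=(1-p_j)\Phi_{j-1}^{-1}+p_j\Psi_{j-1}^{-1}\,.
\end{equation}
Write $\Phi=\Phi_0$ and $\omega=\omega_\Phi$, and note that
$\iota(\Phi)=\iota$. Formula \eqref{demand} gives
$$
\frac{B_TQ_0(B_Ty)}{T+1}\le Q_{\bar r}(y)\le\max_tB_tQ_0(B_ty)\,.
$$
From this we get, after inversion in the first case,
\begin{equation}\label{leaves}
\frac{e^\rho}{T+1}\Phi((T+1)e^\rho x)\le\Psi_0(x)\le
\overline\Psi(x):=\max_{0\le\rho'\le\rho}e^{\rho'}\Phi(e^{\rho'}x)\,.
\end{equation}

\emph{Step 1.} Put $\sigma_j=-\ln(p_1\cdots p_j)$, $\sigma_0=0$, and suppose
that
\begin{equation}\label{small}
p_j\overline\Psi(e^{\sigma_{j-1}}x)\le\Phi(x)/n\qquad(x>0,\ 1\le j\le n)\,.
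\end{equation}
The second equation in \eqref{recursion} represents $x$ as a sum of two
positive terms, one of which is at least $x/2$. Therefore
$$
\Psi_{j-1}(x/p_j)\le\Psi_j(x)\le\max\{\Phi_{j-1}(x/2),\Psi_{j-1}(x/(2p_j))\}\,.
$$
Induction, with \eqref{small} used in the first equation, now gives
$\Psi_j(x)\ge\Psi_0(e^{\sigma_j}x)$ and
\begin{align*}
\Phi_j(x)&\le(1+1/n)^j\,\Phi(2^{-j}x)\,,\\
\Psi_j(x)&\le(1+1/n)^j\max\{\Phi(2^{-j}x),\overline\Psi(e^{\sigma_j}2^{-j}x)\}\,.
\end{align*}
By \eqref{leaves} and the definition of $\omega$,
\begin{equation}\label{separation}
\sup_x\ln\frac{\Psi_n(4x)}{\Phi_n(x)}\ge
\rho-\omega\big(\rho+\sigma_n+\ln(2^{n+2}(T+1))\big)-1-\ln(T+1)\,.
\end{equation}

\emph{Step 2.} We claim that $N_U(T,\varepsilon)\ge n$ if the right side of
\eqref{separation} exceeds $\ln4$. In either case there is then $x>0$ with
$(v_n^1)'(4x)\ge4y$, where $y=(v_n^0)'(x)$. On $[x,4x]$ the slope of $v_n^1$ is
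at least $4y$ and that of $v_n^0$ is at most $y$. If $v_n^1(2x)\ge v_n^0(2x)$,
it follows that $v_n^0(4x)\le v_n^1(5x/2)$. In the opposite case
$v_n^1(7x/4)\le v_n^0(x)$. Both $5/8$ and $4/7$ are less than $1-\varepsilon$,
so Proposition~\ref{Pr.hard} proves the claim.

\emph{Step 3.} If $\iota=0$, then $\omega\equiv0$ by \eqref{omega}. Take
$\rho=KT/2$ and $p_j=e^{-\rho}/n$, so that \eqref{small} holds. For large $T$
the right side of \eqref{separation} exceeds $\ln4$ for every $n$. Hence
$N_U(T,\varepsilon)=\infty$.

\emph{Step 4.} Let $0<\iota<\iota'<1$. Choose $h_*\in[0,KT/2]$ which minimizes
$\omega(h)-\iota'h$ on this interval up to an error of one. Put
$\rho=\omega(h_*)\le\iota h_*$. Then
\begin{equation}\label{sun}
\omega(h)\ge\rho-\iota'(h_*-h)-1\qquad(0\le h\le h_*)\,.
\end{equation}
Comparison with the endpoint $KT/2$ gives $\iota'h_*\ge(\iota'-\iota)KT/2-1$.
Thus, for large $T$, $\rho>0$ and $\varkappa_0=h_*-\rho$ lies between two
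positive multiples of $T$. Put $\varkappa_j=(1-\iota')^j\varkappa_0$, and let $n$
be the largest integer with $\varkappa_n\ge\ln^2T$. Then
$n\sim\ln T/\ln(1/(1-\iota'))$. Take
$$
p_j=\frac{e^{-\iota'\varkappa_{j-1}}}{en}\,,\quad\mbox{so that}\quad
\sigma_j=\varkappa_0-\varkappa_j+j\ln(en)\,.
$$
For $0\le\rho'\le\rho$, the inequality \eqref{sun} at
$h=\rho'+\varkappa_0-\varkappa_{j-1}$ gives
$$
\rho'-\omega(\rho'+\sigma_{j-1})\le\iota'\varkappa_{j-1}+1-(1-\iota')(\rho-\rho')
\le\iota'\varkappa_{j-1}+1\,.
$$
This proves \eqref{small}. The argument of $\omega$ in \eqref{separation}
equals $h_*-\varkappa_n+l$, where $l=n\ln(2en)+\ln(4(T+1))=o(\ln^2T)$. By
superadditivity, for large $T$,
$$
\rho-\omega(h_*-\varkappa_n+l)\ge\omega(\varkappa_n-l)\ge(\iota/2)\ln^2T\,.
$$
So Step 2 applies and $N_U(T,\varepsilon)\ge n$. Letting $\iota'$ decrease to
$\iota$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{Th.4}}

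We use the markets of Section~\ref{sec:Hard} with $\chi(z)=z$, $p_j=1/2$ and a
small $\tau$. At some point $y_0$ the function $Q_0=(T+1)I$ has right and left
derivatives $-k_+\ne-k_-$, where $0<k_\pm<\infty$. One of the one-sided
derivatives of $B\mapsto BI(By_0)$ at $B=1$ is therefore nonzero. By
\eqref{demand} we can fix a small $\bar r$, of a suitable sign, with
$Q_{\bar r}(y_0)\ne Q_0(y_0)$.

Let $Q_j^z$ be the inverse of $(v_j^z)'$, and put
$P_j^z=(1-\tau)Q_0+\tau Q_{j-1}^z$. Then
$$
Q_j^1=(P_j^0+P_j^1)/2\,,\qquad(v_j^0)'=\big((P_j^0)^{-1}+(P_j^1)^{-1}\big)/2\,.
$$
All the $Q_j^z$ and $P_j^z$ lie between the minimum and the maximum of $Q_0$ and
$Q_{\bar r}$. The bounds $s^{1-\lambda}\le Q(y)/Q(sy)\le s^{1/(1-\lambda)}$,
$s\ge1$, are preserved by averaging and by inversion. Hence these functions and
their inverses are bi-Lipschitz on compact intervals, uniformly in $j$ and
$\tau$.

Put $\varrho_j=|Q_j^1(y_0)-Q_j^0(y_0)|$ and $x_j=Q_j^1(y_0)$, and suppose that
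$\varrho_{j-1}>0$. The values $P_j^0(y_0)$ and $P_j^1(y_0)$ are
$x_j\pm\tau\varrho_{j-1}/2$. So the inverses of these two functions take at
$x_j$ the values $y_0+s_+$ and $y_0-s_-$, where $0<s_\pm\le k\tau$ and
$$
\tau\varrho_{j-1}/2=s_\pm(k_\pm+o(1))\qquad\mbox{as }\tau\to0\,,
$$
uniformly in $j$. Since $k_+\ne k_-$, we can fix $\tau$ so that
$|s_+-s_-|\ge\tau\varrho_{j-1}/k$. Then
$$
|(v_j^0)'(x_j)-(v_j^1)'(x_j)|=|s_+-s_-|/2\,,\qquad\varrho_j\ge|s_+-s_-|/k\,.
$$
By induction the derivative of $v_n^0-v_n^1$ has modulus at least $k^{-n}$ at
$x_n$, for some $k>1$. The points $x_n$ lie in a fixed compact interval, near
which this derivative is uniformly Lipschitz. So $|v_n^0-v_n^1|\ge k^{-n}$ at a
nearby point, with a larger $k$. The slopes of both functions are uniformly
bounded there. Increasing $k$ once more, we obtain from
Proposition~\ref{Pr.hard} that $N_U(T,\varepsilon)\ge n$ whenever
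$\varepsilon\le k^{-n}$. \qed

\appendix
\section{Appendix}

\subsection{Properties of the function $G$}

\begin{lemma}\label{Le.G}
Let $U$ satisfy $\A_1)$ and \eqref{doubling}.
\begin{itemize}
\item[(i)] If $u\ge c$ and $U'(u)\ge z$, then $uU'(u)\le2H^2G(c,z)$. For all
$c,z>0$ the numbers $cU'(c)$ and $zI(z)$ obey the same bound.
\item[(ii)] Let $U_1$ be an Inada utility, and let $\cS$, $\cS_1$ be the regions
under the graphs of $U'$, $U_1'$. If $e^{-\mu}\cS\subset\cS_1\subset e^\mu\cS$,
then the function $G_1$ of $U_1$ satisfies $G_1\le e^{k\mu}G$, where $k$ depends
only on $H$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Recall that $G=cz+F$, with $F$ given by \eqref{rectangle}. If
$U'(2u)\ge2z$, then
$$
G\ge\int_u^{2u}(U'(v)-z)\dd v\ge uU'(2u)/2\ge uU'(u)/(2H)\,.
$$
Otherwise $z\ge U'(u)/(2H)$. Put $v=I(2U'(u))\ge u/H$. As $U'\ge2z$ on $(0,v]$,
we get $G\ge cz+(v-c)^+z\ge vz\ge uU'(u)/(2H^2)$. For the second assertion take
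$u=c$ and $u=I(z)$ if $U'(c)\ge z$. If $U'(c)<z$, both numbers are at most $cz$.

(ii) The derivative of $t\mapsto G(e^tc,e^tz)$ at zero is $4cz-cU'(c)-zI(z)$. So
(i) implies that $G(e^tc,e^tz)\le e^{k|t|}G(c,z)$. The number $F(c,z)$ is the
area of the part of $\cS$ above and to the right of $(c,z)$, plus the area of
the part of $(0,\infty)^2\setminus\cS$ below and to the left of it. One of these
parts is empty. The same description holds for $U_1$, and the inclusions give
$$
G_1(c,z)\le\max_{t=\pm\mu}e^{-2t}G(e^tc,e^tz)\le e^{k\mu}G(c,z)\,.\qedhere
$$
\end{proof}

\subsection{Two markets which short schemes cannot distinguish}\label{sec:Hard}

Let $W$ and $V$ be scalar and $\theta=0$. Fix $n\ge1$, numbers
$p_1,\dots,p_n\in(0,1)$, $\tau\in(0,1]$, $\bar r\in[-K,K]$, $\delta\in(0,T/2)$,
and a bijection $\chi$ of $\{0,1\}$. Put $t_j=(n-j)\delta/n$. Round $j$ occupies
$[t_j,t_{j-1}]$, so that round $n$ comes first. Divide each round into three
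equal parts. The increment of $V$ on the first part, and those of $W$ on the
second and third parts, give through their distribution functions independent
uniform variables $\xi_j^1,\xi_j^2,\xi_j^3$ on $[0,1)$. Starting from a constant
$z_n\in\{0,1\}$, set
$$
z_{j-1}=\mathbf 1\{(\xi_j^1+\chi(z_j)\xi_j^2)\bmod1<p_j\}\,,\qquad
r_t=\bar r\,z_0\,\mathbf 1\{\max_j\xi_j^3\le\tau\}\,\mathbf 1\{t>T/2\}\,.
$$
The two values of $z_n$ define two markets. Both belong to $\cM(T)$ for every
Inada utility, since they have a plan and a deflator which are bounded and
bounded away from zero.

In each round a coin is tossed for the next bit. The current bit decides only
whether the investor can bet on this toss: she can if $\chi(z_j)=1$. A second
toss, on which she can always bet, sets the interest rate to zero with
probability $1-\tau$.

For Inada utilities $v,w$ put
\begin{align*}
\mathsf M_p^0(v,w)&=(1-p)v+pw\,,\\
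\mathsf M_p^1(v,w)(x)&=\max\{(1-p)v(x_0)+pw(x_1):(1-p)x_0+px_1=x\}\,.
\end{align*}
These are Inada utilities. The first operation averages the derivatives, and
the second averages their inverses. Let $v_{\bar r}$ be the value function for
the nonrandom rate $\bar r\mathbf 1\{t>T/2\}$. The inverse of its derivative is
\begin{equation}\label{demand}
Q_{\bar r}(y)=\int B_tI(B_ty)\,\kappa(\dd t)\,,\qquad B_t=e^{-\bar r(t-T/2)^+}\,,
\end{equation}
and the optimal plan for the endowment $Q_{\bar r}(y)$ is $I(B_ty)$. Write
$v_\circ$ for this value function when $\bar r=0$. Define $v_0^0=v_\circ$,
$v_0^1=v_{\bar r}$ and
$$
v_j^z=\mathsf M_{p_j}^{\chi(z)}\big(\mathsf M_\tau^1(v_\circ,v_{j-1}^0),\,
\mathsf M_\tau^1(v_\circ,v_{j-1}^1)\big)\,.
$$

\begin{lemma}\label{Le.value}
As $\delta\to0$, the value $J^*(x)$ in the market with $z_n=z$ tends to
$v_n^z(x)$.
\end{lemma}
\begin{proof}
The recursion attaches a utility to each node of the finite tree of tosses. We
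stop the tree when the rate has been set to zero. Start at the root with
$X_0=x$ and $Z_0=(v_n^z)'(x)$. At a toss with betting keep $Z$, and at a toss
without betting keep $X$. In both cases change the other variable so that $Z$
is the derivative at $X$ of the utility of the new node. Each change has
conditional mean zero, and the expected utility is preserved. The final values
$X_\delta,Z_\delta$ lie in a finite set which does not depend on $\delta$.

Put $X_t=\E_tX_\delta$ and $Z_t=\E_tZ_\delta$ for $t\le\delta$. If
$\chi(z_j)=1$, observing $\xi_j^1$ does not change the probability of
$z_{j-1}=1$, and the toss is then decided by $W$. Hence $X$ is a stochastic
integral with respect to $W$, and $Z$ is one with respect to $V$. In particular
$\E X_\delta Z_\delta=xZ_0$. Now let $B_t=e^{-\int_0^tr\,\dd s}$ be the actual
discount factor, and extend $Z$ to a deflator by $Z_t=Z_\delta B_t$ for
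$t>\delta$. The process $C_t^\circ=I(Z_\delta B_t)$, $0\le t\le T$, satisfies
$\int BC^\circ\dd\kappa=X_\delta$ and $\av{U(C^\circ)}=v_n^z(x)$. Jensen's
inequality on $[0,\delta]$ gives
$$
J^*(x)\le\wt J(Z)\le\av{\wt U(Z_\delta B)}+\E X_\delta Z_\delta=v_n^z(x)\,.
$$
Conversely, replace $C^\circ$ on $[0,\delta]$ by the least possible value of
$I(Z_\delta)$, and add the savings to the terminal wealth. This is a plan,
financed by the gains of $X$, and its utility is at least $v_n^z(x)-O(\delta)$.
\end{proof}

\begin{lemma}\label{Le.hide}
For any scheme of depth $n-1$, the vector $(\Xi_0,\dots,\Xi_{n-1})$ has the same
law in the two markets.
\end{lemma}
\begin{proof}
Put $\zeta_j=(W,z_j,(V_t-V_{t_j})_{t\ge t_j})$, where $W$ is the whole path. For
$1\le j\le n$ we have two facts.
\begin{itemize}
\item[(a)] $\zeta_{j-1}$ is a Borel function of $\zeta_j$, the same in both
markets.
\item[(b)] Given $\cF_{t_j}\vee\sigma(W)$, the last two components of
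$\zeta_{j-1}$ are a Bernoulli variable with parameter $p_j$ and an independent
Brownian motion. This is because $\xi_j^1$ is uniform and independent of this
$\sigma$-field.
\end{itemize}
By (b), each of $\zeta_0,\dots,\zeta_{n-1}$ has the same law in both markets. It
suffices to show, for $j\le n-1$, that $(\Xi_0,\dots,\Xi_j)$ is the same Borel
function of $\zeta_j$ in both markets. This is clear for $j=0$.

Suppose that it holds for $j-1$. Then the scheme selects the same functions in
both markets, and we may write them as $\psi(\zeta_{j-1})$. For $t\le t_j$, fact
(b) gives $\E_t\psi=\E_t\bar\psi(W)$, where $\bar\psi$ is the average of $\psi$
over the last two components. This is the same function of $W$ in both markets.
For $t\ge t_j$, use (a) to write $\psi$ as a function of $\zeta_j$. Since $z_j$
is $\cF_t$-measurable, $\E_t\psi$ is obtained by integrating out the increments
of $W$ and $V$ after $t$. So it is the same function of $\zeta_j$ in both
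markets. Rational times determine $\Xi_j$ by continuity, and (a) takes care of
$\Xi_0,\dots,\Xi_{j-1}$.
\end{proof}

\begin{proposition}\label{Pr.hard}
If $v_n^z(x)<v_n^{1-z}((1-\varepsilon)x)$ for some $x>0$ and $z\in\{0,1\}$, then
$N_U(T,\varepsilon)\ge n$.
\end{proposition}
\begin{proof}
By Lemma~\ref{Le.value}, for small $\delta$ the same strict inequality holds for
the value functions of the two markets. Suppose that a scheme of depth $n-1$
outputs a plan in both of them. By Lemma~\ref{Le.hide} the two plans have the
same expected utility, which is at most the value of the market $z$. So the
plan in the market $1-z$ is not $\varepsilon$-optimal.
\end{proof}

\end{document}
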